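\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,cite}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\mc}{\mathcal}
\newcommand{\Hel}{\mathsf{H}}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\dist}{dist}
\allowdisplaybreaks
\title{Fast Rates for Federated and Multi-Task Reinforcement Learning\\ without Gradient Domination}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study $N$ agents that each sample $m$ trajectories from their own finite Markov Decision Process (MDP) and jointly seek the policy, in a given class, with the best average value. Zhu, Heath, and Mitra obtained the rate $\tilde O(1/(Nm))$ for agents with a common transition kernel, assuming global gradient domination. We observe that this assumption holds only when the objective is constant. We then prove that the same rate is attainable for \emph{every} policy class and \emph{almost every} choice of rewards, with no assumption of gradient domination, smoothness, or coverage. After a small random shift of the rewards, the constant is polynomial in the size of the MDP. With a common kernel, our algorithm uses logarithmically many communication rounds. With arbitrarily different kernels, it attains the same rate to the global optimum in a single round, once $m$ exceeds a burn-in that is polylogarithmic in $N$. Lower bounds show that the rate is optimal and that a burn-in is unavoidable. The algorithm is model-based, and for a general policy class it needs a planning oracle.
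\end{abstract}

\section{Introduction}
Federated reinforcement learning (FRL) aims to let $N$ agents learn a good policy from $N$ times fewer samples each. Differences between the agents' environments put this gain at risk, since they tend to leave an error that more data cannot remove. Zhu, Heath, and Mitra~\cite{zhu} addressed this with the policy gradient (PG) method \texttt{Fast-FedPG}. Their main result~\cite[Theorem~2]{zhu} concerns agents with different rewards and one transition kernel. After $T$ rounds of $H$ trajectories per agent, it bounds the optimality gap by a quantity whose noise term is $\tilde O(L\sigma^2/(\mu^2NHT))$, provided $T\ge (L/\mu)NH$. Here $L$ is a smoothness constant, $\sigma^2$ bounds the gradient variance, and $\mu$ is a gradient-domination constant. Without gradient domination, or without a common kernel, their guarantee is convergence to a stationary point. In this paper, \emph{we show that the fast rate to a global optimum requires neither gradient domination nor a common kernel.}

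\textbf{Our model.} The agents have common finite state and action spaces, of sizes $S$ and $A$, and a common effective horizon $h=1/(1-\gamma)$. Their rewards and kernels are unknown and may differ arbitrarily. Each agent samples $m$ trajectories, which corresponds to $HT$ in~\cite{zhu}. We write $n=Nm$. Our \textbf{contributions} are the following.

$\bullet$ \textbf{New algorithm.} In \texttt{FedSPO}, each agent estimates its value as a function of the policy, and the server optimizes the average of these estimates. The error in comparing two policies is proportional to a Hellinger distance between them, and it decreases with $N$ even when the kernels differ (Theorem~\ref{thm:compare}).

$\bullet$ \textbf{Key structural result.} The gradient-domination condition of~\cite{zhu} fails for every non-constant objective (Proposition~\ref{prop:vacuous}). We replace it by a property that holds for almost all rewards, whatever the policy class and the kernels: up to a logarithmic factor, the optimality gap dominates the squared Hellinger distance to the optimum (Proposition~\ref{prop:key}).

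$\bullet$ \textbf{Fast rates and linear speedup.} For almost all rewards, the optimality gap is $\tilde O(1/(Nm))$ (Theorem~\ref{thm:fast}, our main result). This takes $O(h\log n)$ rounds with a common kernel, or one round with arbitrary kernels after a burn-in. If gradient domination is assumed near the optimum, the dependence on $\mu$ improves from $1/\mu^2$ to $1/\mu$ (Theorem~\ref{thm:pl}).

$\bullet$ \textbf{Lower bounds.} Up to logarithms, our rate is optimal in $n$ and in the fraction of rewards excluded. With different kernels, no algorithm has a linear speedup without a burn-in, however much it communicates (Theorem~\ref{thm:lower}).

\textbf{Discussion of Related Work.} Wang et al.~\cite{wang} allow arbitrary heterogeneity, but reach only stationary points. Yang et al.~\cite{yang} prove global convergence of natural actor-critic methods with a common kernel, using $\tilde O(\epsilon^{-3})$ samples for accuracy $\epsilon$ in the server setting. For different kernels, the closest global result we know is that of Labbi et al.~\cite{labbi}. For softmax policies they need $O(1/(N\epsilon^3))$ samples per agent, or $\tilde O(1/(N\epsilon))$ for an entropy-regularized objective, and in both cases $\epsilon$ must exceed a floor set by the heterogeneity. We obtain $\tilde O(1/(N\epsilon))$ for the unregularized objective, with no floor. Under gradient domination, Masiha et al.~\cite[Theorem~4.3]{masiha} show that $\Omega(L\sigma^2/(\mu^2\epsilon))$ stochastic gradients are necessary for general objectives. Improving on the noise term of~\cite{zhu} therefore has to use the MDP structure. Fast rates under action gaps are known for identical agents and unrestricted tabular policies~\cite{zhang}. Such arguments do not cover restricted classes or different kernels, where the best policy may have to randomize~\cite{labbi}. To our knowledge, a fast rate for almost all rewards and an arbitrary policy class is new even for $N=1$.

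Several of our tools come from elsewhere. Exploring layer by layer and discarding rare transitions, to obtain a multiplicatively accurate model, is due to Qiao et al.~\cite{qiao}. Time-indexed plug-in estimators and their martingale decomposition are used in offline evaluation~\cite{yin}. Euclidean quadratic growth for almost every linear objective is a classical consequence of Alexandrov's theorem; see~\cite{bolte}. Proposition~\ref{prop:key} is a quantitative Hellinger version, proved one coordinate at a time as in the isolation arguments of smoothed analysis~\cite{beier}. Deducing fast rates from a variance bound of this type is standard~\cite{bartlett}. Our second lower bound is inspired by hard instances for latent MDPs~\cite{kwon}.

The improvement has costs. \texttt{FedSPO} is not a PG method. It explores with policies outside the class, sends longer messages than \texttt{Fast-FedPG}, and has explicit polynomial factors in $S,A,h$, which we have not optimized. Its last step is a planning problem that uses no samples but may be computationally hard. We show that this step can be done efficiently under local gradient domination, and make no such claim in general.

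\section{Problem Formulation}
\textbf{RL setting.} Agent $i$ has an MDP $(\mc S,\mc A,R_i,P_i,\gamma)$ and starts each trajectory from a common unknown distribution $\rho$. As in~\cite{zhu}, we treat $R_i:\mc S\times\mc A\to[0,1]$ as a cost. The local and global objectives are
\[
J_i(\pi)=\E_i^\pi\Big[\sum_{t\ge0}\gamma^tR_i(s_t,a_t)\Big]\in[0,h],\qquad J(\pi)=\frac1N\sum_{i=1}^NJ_i(\pi).
\]
We write $z=(s,a)$, and let $\mc T_k$ be the set of paths $\tau=(z_0,\dots,z_k)$. The probability of a path is $\PP_i^\pi(\tau)=w_i(\tau)\pi(\tau)$, where $w_i(\tau)=\rho(s_0)\prod_{t<k}P_i(s_{t+1}|z_t)$ and $\pi(\tau)=\prod_{t\le k}\pi(a_t|s_t)$. Let $d^\pi_{i,t}$ be the law of $z_t$. The \emph{average occupancy measure} is the probability vector
\[
\lambda^\pi(z)=\frac1{hN}\sum_{i=1}^N\sum_{t\ge0}\gamma^td^\pi_{i,t}(z).
\]
We use the same symbols for state marginals, so that $\lambda^\pi(s,a)=\lambda^\pi(s)\pi(a|s)$.

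\textbf{Policy classes.} The class $\Pi$ is any known nonempty set of stationary policies, for instance a softmax, log-linear, or neural family $\{\pi_\theta:\theta\in\mathbb R^d\}$. Put $\gap(\pi)=J(\pi)-\inf_\Pi J$. An \emph{optimal policy} $\pi^*$ is a minimizer of $J$ over the closure $\bar\Pi$. One exists by compactness.

\textbf{Goal.} The agents want $\hat\pi\in\Pi$ with a small gap, while communicating rarely and without exchanging trajectories. They are split into \emph{teams} of equal size $q$, whose members are known to share a kernel. The case $q=N$ is the model of~\cite[Theorem~2]{zhu}. The case $q=1$ places no restriction on the kernels. There are three obstacles.

$\bullet$ \textbf{Effect of heterogeneity.} Value is nonlinear in the kernel, so the usual plug-in estimate of $J_i$ is biased. Averaging over agents does not remove this bias.

$\bullet$ \textbf{Effect of non-convexity.} Since $\Pi$ is arbitrary, $J$ may have poor local minima and flat regions.

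$\bullet$ \textbf{Effect of noise and rare states.} Values can be estimated only to order $n^{-1/2}$, and some states may be too rare for one agent to find.

\textbf{Desiderata.} We want a gap of order $1/n$, with no heterogeneity floor, under conditions that typical instances satisfy.

\section{Federated Surrogate Policy Optimization}
Algorithm~\ref{alg} describes \texttt{FedSPO}. Given a confidence level $\delta\in(0,1)$, its parameters are
\[
K=\lceil h\log n\rceil,\qquad \iota=\log(6n^2/\delta),\qquad b=\Big\lfloor\frac{m}{2SA(K+1)}\Big\rfloor,\qquad \nu=400K^2\iota .
\]
Each trajectory has at most $K$ transitions. We treat $\rho$ as a transition out of a dummy pair $\varnothing$ at time $-1$, with zero cost. Thus $\mc Z_{-1}=\{\varnothing\}$ and $\mc Z_t=\mc S\times\mc A$ for $t\ge0$.

\begin{algorithm}[t]
\caption{\texttt{FedSPO}}\label{alg}
\begin{algorithmic}[1]
\For{$t=-1,0,\dots,K-1$, in every team}
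\State For each $z\in\mc Z_t$, each agent runs $b$ pilot probes and $b$ main probes.
\State The team sums its counts and forms $\mc K_t$ and $\hat P_t$ by Eq.~\eqref{eq:model}.
\EndFor
\State Each agent $i$ uploads the function $\hat J_i$ of Eq.~\eqref{eq:surrogate}.
\State The server sets $\hat J=\frac1N\sum_i\hat J_i$ and returns $\hat\pi\in\Pi$ with $\hat J(\hat\pi)\le\inf_\Pi\hat J+1/n$.
\end{algorithmic}
\end{algorithm}

\textbf{Local exploration steps.} Fix a team. At stage $t$ it has sub-stochastic kernels $\hat P_{-1},\dots,\hat P_{t-1}$. For any Markov policy $\pi$, possibly time-dependent, these define
\[
\hat d^\pi_{-1}(\varnothing)=1,\qquad \hat d^\pi_k(s)=\sum_z\hat d^\pi_{k-1}(z)\hat P_{k-1}(s|z),\qquad \hat d_k^\pi(s,a)=\hat d^\pi_k(s)\pi_k(a|s)\qquad(0\le k\le t).
\]
For each $s$, the team uses dynamic programming to find a time $k\in\{0,\dots,t\}$ and a Markov policy that maximize $\hat d^\pi_k(s)$. A \emph{probe} of $z=(s,a)$ follows this policy for $k$ steps. If it is then at $s$, it is a \emph{hit}: it plays $a$ and observes the cost and the successor. A probe of $\varnothing$ always hits, and its successor is the initial state.

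Let $X_t(z)$ count the team's main hits, let $X_{i,t}(z)$ count those of agent $i$, and let $X_t(z,s')$ count the team's main hits with successor $s'$. Let $X^\circ_t(z,s')$ be the corresponding pilot count. With $0/0=0$, set
\begin{equation}\label{eq:model}
\mc K_t=\{(z,s'):X^\circ_t(z,s')\ge\nu\},\qquad \hat P_t(s'|z)=\frac{X_t(z,s')}{X_t(z)}\,\mathbf 1\{(z,s')\in\mc K_t\}.
\end{equation}
Transitions in $\mc K_t$ are \emph{kept}. A pair $z$ is \emph{live} at stage $t$ if it has a kept transition.

\textbf{De-biased surrogates.} Agent $i$ forms
\begin{equation}\label{eq:surrogate}
\hat J_i(\pi)=\sum_{t=0}^{K-1}\gamma^t\sum_{z\text{ live at }t}\hat d^\pi_t(z)\,\frac{qX_{i,t}(z)}{X_t(z)}\,R_i(z).
\end{equation}
Although the true kernel is stationary, every stage uses new data, and the main probes play no part in deciding what their stage keeps. This makes the sampling error a martingale, so that it averages out across teams.

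\textbf{Communication.} For $q=1$, the upload is the only round. For $q>1$ there are $K+1$ further rounds, which sum count tables of size $O(S^2A)$. These tables do not depend on the costs. The upload can list the polynomially many coefficients of $\hat J_i$. If those are to stay local, it can instead list the values of $\hat J_i$ on a fixed net of $\Pi$, which may be exponentially large. Theorem~\ref{thm:pl}(b) gives a third option, with $d+1$ values per round. Like~\cite{zhu}, we give no formal privacy guarantee.

\section{Main Results}
\subsection{A key structural result}
We first explain why a substitute for gradient domination is needed. The next observation is elementary; see~\cite[Theorem~2.1]{masiha} for a related obstruction. We abbreviate $J(\pi_\theta)$ to $J(\theta)$.

\begin{proposition}\label{prop:vacuous}
If $J(\theta)$ is differentiable and $\mu\gap(\theta)\le\|\nabla J(\theta)\|^2$ on all of $\mathbb R^d$ for some $\mu>0$, then $J$ is constant on $\Pi$.
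\end{proposition}
\begin{proof}
Fix $\theta_0$ and $\eta>0$. As $0\le J\le h$, the function $J(\theta)-\eta\|\theta-\theta_0\|^2$ has a maximizer $\theta$. It satisfies $J(\theta)\ge J(\theta_0)$, $\eta\|\theta-\theta_0\|^2\le h$, and $\nabla J(\theta)=2\eta(\theta-\theta_0)$. Hence $\mu\gap(\theta_0)\le\|\nabla J(\theta)\|^2\le4\eta h$. Let $\eta\to0$.
\end{proof}

Our substitute is stated in terms of the pseudometric given by $\dist^2=\frac1N\sum_i\dist_i^2$, where
\[
\dist_i^2(\pi,\pi')=\sum_{k=0}^{K-1}\sum_{\tau\in\mc T_k}\Gamma_i(\tau),\qquad
\Gamma_i(\tau)=\gamma^{2k}R_i(z_k)^2\Big(\sqrt{\PP_i^\pi(\tau)}-\sqrt{\PP_i^{\pi'}(\tau)}\Big)^2\quad(\tau\in\mc T_k).
\]
Note that $\dist^2\le2h$. To quantify ``almost every'', we call the costs \emph{$\omega$-shifted} if $R_i=R_i^0+\xi$, where the $R_i^0\in[0,1-\omega]^{SA}$ are arbitrary and the common shift $\xi$ is uniform on $[0,\omega]^{SA}$. The shift is part of the instance, and the algorithm does not know it.

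\begin{proposition}\label{prop:key}
Fix $\Pi$, $\rho$, $\gamma$, and the kernels. There is a Borel function $M\in[0,\infty]$ of the costs, independent of $K$, with the following properties.

(i) If $M<\infty$, then for all $\pi\in\bar\Pi$, all optimal $\pi^*$, and all $\eta\in(0,1]$,
\[
\dist^2(\pi,\pi^*)\le 8hM\log^2(4e/\eta)\,\gap(\pi)+h^2SA\eta .
\]

(ii) $M$ is finite for Lebesgue-almost every $(R_1,\dots,R_N)$. For $\omega$-shifted costs and $\beta\in(0,1)$, with probability at least $1-\beta$,
\[
M\le\frac{4SA}{\beta\omega}\log\frac{2eSA}{\beta}.
\]
\end{proposition}
\begin{proof}
For a pair $z$ and $v\in\mathbb R$, let $\phi_z(v)=\min_{\pi\in\bar\Pi}\{J(\pi)/h+v\lambda^\pi(z)\}$. This is the normalized optimal value after $v$ is added to every $R_i(z)$. It is concave, and its right derivative $x_z(v)\in[0,1]$ is nonincreasing and right-continuous. Let $\psi(x)=1/\log(e/x)$ with $\psi(0)=0$, which increases continuously from $0$ to $1$ on $[0,1]$. Define
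\[
M_z=\sup_{v\ne0}\frac{|\psi(x_z(v))-\psi(x_z(0))|}{|v|},\qquad M=\sum_zM_z .
\]
The supremum may be taken over rational $v$, so $M$ is Borel. We proceed in three steps.

\textbf{Step 1.} We prove (ii). The Stieltjes measure $\mathfrak m$ of $-\psi\circ x_z$ has mass at most $1$. Adding $u$ to every $R_i(z)$ replaces $x_z(\cdot)$ by $x_z(u+\cdot)$. The resulting $M_z$ is therefore at most $\sup_{I\ni u}\mathfrak m(I)/|I|$, where $I$ ranges over intervals. By the Hardy--Littlewood maximal inequality on the line, this exceeds $y$ on a set of $u$ of length at most $2/y$. Fubini's theorem gives finiteness almost everywhere, and also $\PP(M_z>y)\le2/(\omega y)$ for shifted costs.

Put $y_0=4SA/(\beta\omega)$. Then $\PP(\max_zM_z>y_0)\le\beta/2$. Integrating the tail gives $\E\min\{M_z,y_0\}\le(2/\omega)\log(2eSA/\beta)$. Markov's inequality for $\sum_z\min\{M_z,y_0\}$, at level $\beta/2$, completes the proof of (ii).

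\textbf{Step 2.} We show that the gap controls the occupancy measure. Suppose $M<\infty$. Fix $\pi\in\bar\Pi$ and $z$, and write $x=\lambda^\pi(z)$ and $x_0=x_z(0)$. Since $\phi_z(v)\le J(\pi)/h+vx$,
\[
\gap(\pi)/h\ \ge\ \phi_z(v)-\phi_z(0)-vx=\int_0^v(x_z(y)-x)\,dy\qquad\text{for all }v\in\mathbb R.
\]
Suppose $x\ne x_0$, and let $\bar x=(x+x_0)/2$ and $x_+=\max\{x,x_0\}$. Take any $v$ with the sign of $x_0-x$ and with $M_z|v|<|\psi(\bar x)-\psi(x_0)|$. For $y$ between $0$ and $v$, the point $x_z(y)$ lies on the same side of $\bar x$ as $x_0$. The integral is thus at least $|v||x-x_0|/2$. This forces $M_z>0$, and taking the supremum over $v$ yields
\[
|x-x_0|\,|\psi(\bar x)-\psi(x_0)|\le2M_z\gap(\pi)/h .
\]
The interval between $(3x_0+x)/4$ and $\bar x$ has length $|x-x_0|/4$ and lies in $[x_+/4,x_+]$. On it, $\psi'(y)=1/(y\log^2(e/y))\ge1/(x_+\log^2(4e/x_+))$. Therefore
\[
(\sqrt x-\sqrt{x_0})^2\le\frac{(x-x_0)^2}{x_+}\le\frac{8M_z}{h}\log^2(4e/x_+)\gap(\pi).
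\]
Applied to $\pi^*$, this shows that $\lambda^{\pi^*}(z)=x_0$. If $x_+\le\eta$, the left side is at most $\eta$. Writing $\Hel^2(p,p')=\sum_u(\sqrt{p(u)}-\sqrt{p'(u)})^2$ and summing over $z$, we get
\begin{equation}\label{eq:growth}
\Hel^2(\lambda^\pi,\lambda^{\pi^*})\le\frac{8M}{h}\log^2(4e/\eta)\gap(\pi)+SA\eta .
\end{equation}

\textbf{Step 3.} We pass from occupancy measures to paths. For two joint laws $p(u)r(y|u)$ and $p'(u)r'(y|u)$, expanding the squares gives
\begin{equation}\label{eq:chain}
\Hel^2(pr,p'r')=\Hel^2(p,p')+\sum_u\sqrt{p(u)p'(u)}\;\Hel^2\big(r(\cdot|u),r'(\cdot|u)\big).
\end{equation}
Let $e_s=\Hel^2(\pi(\cdot|s),\pi^*(\cdot|s))$. Apply~\eqref{eq:chain} at each step of a path. Transitions contribute nothing. By Cauchy--Schwarz over the histories ending in $s$, the action at time $t$ contributes at most $\sum_s(d^\pi_{i,t}(s)d^{\pi^*}_{i,t}(s))^{1/2}e_s$. Since $R_i\le1$ and $\sum_{k\ge t}\gamma^{2k}\le h\gamma^t$,
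\[
\dist^2(\pi,\pi^*)\le\frac hN\sum_{s,i,t}\gamma^t\sqrt{d^\pi_{i,t}(s)d^{\pi^*}_{i,t}(s)}\,e_s
\le h^2\sum_s\sqrt{\lambda^\pi(s)\lambda^{\pi^*}(s)}\,e_s\le h^2\Hel^2(\lambda^\pi,\lambda^{\pi^*}).
\]
The second inequality is Cauchy--Schwarz over $(i,t)$, and the third is~\eqref{eq:chain} again. Combining this with~\eqref{eq:growth} proves (i).
\end{proof}

The bound on $M$ does not involve $N$. This is what allows a linear speedup when the kernels differ.

\subsection{Assumptions and main convergence results}
Our main result uses only the next two assumptions.

\begin{assumption}[Independence]\label{as:ind}
Given the policies played, trajectories are independent across roll-outs and agents.
\end{assumption}
\begin{assumption}[Budget]\label{as:budget}
$n\ge4$ and $m\ge2SA(K+1)$, so that $b\ge1$.
\end{assumption}

We also need a measure of how rare transitions can be. For a state $s$ reachable in MDP $i$, let $v_i(s)$ be the largest probability of being at $s$ at the earliest time at which this is possible. Let $p_i>0$ be the smallest nonzero value of $v_i(s)P_i(s'|s,a)$. It depends only on $\rho$ and $P_i$. Define
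\[
\chi=\frac1N\,\#\{i:\ qb\,p_i\le6\nu\}\in[0,1].
\]
The algorithm does not use $p_i$ or $\chi$. Our first theorem measures how well $\hat J$ compares policies.

\begin{theorem}\label{thm:compare}
Let Assumptions~\ref{as:ind} and~\ref{as:budget} hold. For a universal constant $C\ge1$, put
\[
\varepsilon^2=\frac{CK^3S^2A^2\iota}{n},\qquad \zeta=\varepsilon^2+\chi\,\frac{ChK^4S^3A\iota}{qm}.
\]
With probability at least $1-\delta$, all stationary policies $\pi,\pi'$ satisfy
\[
\big|(\hat J(\pi)-\hat J(\pi'))-(J(\pi)-J(\pi'))\big|\le\varepsilon\dist(\pi,\pi')+\zeta .
\]
\end{theorem}

The proof is in Section~\ref{sec:analysis}. Combined with Proposition~\ref{prop:key}, it gives our main result. From here on, $\tilde O$ hides only universal constants and powers of $\log(n/\beta)$.

\begin{theorem}[\textbf{Fast rates}]\label{thm:fast}
Let Assumptions~\ref{as:ind} and~\ref{as:budget} hold, and let $\Pi$ be any policy class. With probability at least $1-\delta$, \texttt{FedSPO} guarantees
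\begin{equation}\label{eq:main}
\gap(\hat\pi)\le\min\big\{\sqrt{2h}\,\varepsilon,\ \ 8hM\log^2(4en^3)\,\varepsilon^2\big\}+6\zeta ,
\end{equation}
where $M$ does not depend on $m$ and is finite for almost all costs. In particular, take $\delta=1/n$ and $\omega$-shifted costs. For every shift outside a set of probability at most $\beta$, which does not depend on $m$,
\begin{equation}\label{eq:rate}
\E[\gap(\hat\pi)]\le\tilde O\Big(\frac{h^4S^3A^3}{\beta\omega\,Nm}+\chi\,\frac{h^5S^3A}{qm}\Big).
\end{equation}
\end{theorem}
\begin{proof}
By continuity, $\hat J(\hat\pi)\le\hat J(\pi^*)+1/n$ for every optimal $\pi^*$. As $1/n\le\varepsilon^2\le\zeta$, Theorem~\ref{thm:compare} gives
\begin{equation}\label{eq:basic}
\gap(\hat\pi)\le\varepsilon\dist(\hat\pi,\pi^*)+2\zeta .
\end{equation}
The first bound in~\eqref{eq:main} follows from $\dist^2\le2h$. For the second, use Proposition~\ref{prop:key}(i) with $\eta=n^{-3}$, and put $\Lambda=8hM\log^2(4en^3)$. Since $hSA\le n$, we have $h^2SA\eta\le1/n$. Hence
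\[
\gap(\hat\pi)\le\varepsilon\sqrt{\Lambda\gap(\hat\pi)}+3\zeta\le\tfrac12\gap(\hat\pi)+\tfrac12\Lambda\varepsilon^2+3\zeta,
\]
which proves~\eqref{eq:main}. Eq.~\eqref{eq:rate} follows from Proposition~\ref{prop:key}(ii), because the failure event adds at most $h/n$.
\end{proof}

\noindent\textbf{Discussion.} In the model of~\cite{zhu} we take $q=N$. Both terms of~\eqref{eq:rate} are then of order $1/(Nm)$, however small the $p_i$ are. The rate of~\cite[Theorem~2]{zhu}, whose hypothesis covers only constant objectives, thus holds for almost every instance. The number of rounds is $K+2=O(h\log n)$, whereas the condition $T\ge(L/\mu)NH$ in~\cite{zhu} means $T\ge\sqrt{Ln/\mu}$.

\textbf{Linear speedup.} Now let the kernels be arbitrary, and take $q=1$. We have $\chi=0$ once $m$ exceeds a universal constant times $K^3SA\iota/\min_ip_i$. This threshold involves $N$ only through logarithms and the worst $p_i$. Beyond it, a single round gives a gap of order $1/(Nm)$, and no measure of heterogeneity appears in the bound. Even without a burn-in, and for \emph{all} costs, Eq.~\eqref{eq:main} gives $\tilde O(h^2SA/\sqrt{Nm}+h^5S^3A^2/m)$.

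We next return to the assumptions of~\cite{zhu}, with gradient domination restricted to a sublevel set so that non-constant objectives can satisfy it.

\begin{assumption}[Local gradient domination]\label{as:pl}
$\Pi=\{\pi_\theta:\theta\in\mathbb R^d\}$, with $\pi_\theta$ positive and differentiable, and each $J_i$ is $L$-smooth. For all $i$ and $\theta$, the truncated gradient estimate
\[
g_i=G_i(\tau)\nabla\log\pi_\theta(\tau),\qquad G_i(\tau)=\sum_{t<K}\gamma^tR_i(z_t),\qquad \tau\sim\PP_i^{\pi_\theta}\text{ on }\mc T_{K-1},
\]
satisfies $\E\|g_i-\E g_i\|^2\le\sigma^2$ and $\|\E g_i-\nabla J_i(\theta)\|\le D\gamma^K$. For some $\mu,\Delta>0$, we have $\mu\gap(\theta)\le\|\nabla J(\theta)\|^2$ whenever $\gap(\theta)\le\Delta$.
\end{assumption}

\begin{theorem}\label{thm:pl}
Let Assumptions~\ref{as:ind}--\ref{as:pl} hold, and put $\bar\sigma^2=\sigma^2+4Lh+2D^2\gamma^{2K}$. On the event of Theorem~\ref{thm:compare}:

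(a) $\gap(\hat\pi)\le\varepsilon^2\max\{\bar\sigma^2/\mu,\ 2h/\Delta\}+4\zeta$.

(b) Let $\zeta'\ge\zeta$ satisfy $2d\bar\sigma^2\zeta'\le\mu\Delta$. Start from any $\theta_0$ with $\gap(\theta_0)\le\Delta$, and run gradient descent on $\hat J$ with step-size $1/L$, using forward differences of width $\sqrt{\zeta'/L}$. After $\lceil(2L/\mu)\log(hn)\rceil$ steps, the gap is at most $2d\bar\sigma^2\zeta'/\mu+1/n$.
\end{theorem}

If $q=N$ or $\chi=0$, both parts give a gap of order $(\sigma^2+Lh)/(\mu n)$ in the leading $\mu$-dependent term, in place of $L\sigma^2/(\mu^2n)$. The price is a factor polynomial in $S,A,h$, and in part (b) also $d$. Part (b) needs no planning oracle. There is no conflict with~\cite{masiha}, since we use more than gradient samples.

Finally, both terms of~\eqref{eq:rate} are needed.

\begin{theorem}[\textbf{Lower bounds}]\label{thm:lower}
Let $0<\omega\le1/64$. Consider algorithms that use $m$ trajectories per agent, know the costs, communicate freely, and return $\hat\pi\in\Pi$.

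(a) Let $\beta\in(0,1)$ and $n\ge(4\beta\omega)^{-2}$. There are a class $\Pi$, base costs, and two kernels $P^\pm$, with $S=A=3$ and $h=2$, such that the following holds for a set of shifts of probability at least $\beta$. Every algorithm has $\E[\gap(\hat\pi)]\ge c/(\beta\omega n)$ either when all agents have kernel $P^+$ or when all have $P^-$. Here $c>0$ is universal.

(b) Let $N$ exceed a universal constant, let $m\ge1$, and let $\Pi$ be the softmax class. For every algorithm there are base costs and kernels $P_1,\dots,P_N$, with $S,A,h=O(\log N)$, such that $\gap(\hat\pi)\ge h/(64m)$ with probability at least $1/2$ over the shift and the data.
\end{theorem}

Part (b) separates the two kinds of heterogeneity. With different rewards, Assumption~\ref{as:budget} suffices for a linear speedup. With different kernels it does not.

\section{Analysis}\label{sec:analysis}
We use two standard facts.
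\begin{itemize}
\item Call $Y$ \emph{$(v,c)$-sub-gamma} if $\log\E e^{yY}\le vy^2/(2(1-c|y|))$ for $|y|<1/c$. A centered variable with $|Y|\le c$ and variance at most $v$ has this property. The parameters $v$ add over independent sums, and over adapted sums with deterministic conditional bounds. Moreover~\cite[Chapter~2]{blm},
\begin{equation}\label{eq:bern}
\PP\big(|Y|>\sqrt{2vx}+cx\big)\le2e^{-x}.
\end{equation}
\item The moment generating function of a sum sampled without replacement from a finite population is at most that of the sum sampled with replacement~\cite[Theorem~4]{hoeffding}.
\end{itemize}

\textbf{Sketch of proof.} We split $\hat J-J$ into a martingale and a bias caused by discarded transitions. Lemma~\ref{lem:explore} bounds the bias and shows that live pairs are sampled often enough. Lemma~\ref{lem:noise} bounds the variance of the martingale in terms of $\dist$.

Fix a team $\mc C$ with kernel $P$, path weights $w$, and mean cost $\bar R=\frac1q\sum_{i\in\mc C}R_i$. Put $B=qb$. Let $u_t(s)$ be the true hit probability of the stage-$t$ probes for $s$, with $u_{-1}=1$. Given the earlier stages, $X_t(z)$ is binomial with mean $Bu_t(s)$, and $X_t(z,s')$ and $X_t^\circ(z,s')$ are binomial with mean $Bu_t(s)P(s'|z)$. Call such a count $X$, with conditional mean $\bar X$, \emph{accurate} if $|X-\bar X|\le\sqrt{2\bar X\iota}+\iota$. There are at most $3N(K+1)S^2A\le3n^2/2$ counts. By~\eqref{eq:bern}, all are accurate with probability at least $1-\delta/2$.

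Let $\mc G_t$ be generated by the following data of all teams: everything from stages before $t$, the pilot probes of stage $t$, and the totals $X_t(z)$. Let $\mc E_t\in\mc G_t$ be the event that all counts in this list are accurate. For $\tau\in\mc T_k$ with $k\ge t$, let $w^{(t)}(\tau)$ be $w(\tau)$ with the transitions of stages $j<t$ replaced by $\hat P_j$.

\begin{lemma}\label{lem:explore}
On $\mc E_t$, the following hold for every Markov policy $\pi$.

(i) $w^{(t)}\le2w$.

(ii) If $z$ is live at stage $t$, then $X_t(z)>0$ and $\hat d^\pi_t(z)\le4X_t(z)/B$.

(iii) The discarded mass $\sum_{(z,s')\notin\mc K_t}\hat d^\pi_t(z)P(s'|z)$ is at most $6S^2\nu/B$. It is zero if $Bp_i>6\nu$ for $i\in\mc C$.
\end{lemma}

For stationary $\pi$, let $V_t^\pi(s)=\E^\pi[\sum_{k=t}^{K-1}\gamma^k\bar R(z_k)\mid s_t=s]$ under the true kernel, with $V^\pi_K=0$. Let $\hat r_t(z)=\sum_{i\in\mc C}X_{i,t}(z)R_i(z)/X_t(z)$ for live $z$, and $\hat r_t(z)=0$ otherwise. The noise of stage $t$ is
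\[
Z_t^{\mc C}(\pi)=\sum_{z\text{ live}}\hat d^\pi_t(z)\Big[\gamma^t(\hat r_t-\bar R)(z)+\sum_{s':(z,s')\in\mc K_t}(\hat P_t-P)(s'|z)V^\pi_{t+1}(s')\Big].
\]
Here and below, cost terms at $t=-1$ are zero.

\begin{lemma}\label{lem:noise}
Fix stationary $\pi,\pi'$. Conditionally on $\mc G_t$, and on the event $\mc E_t$, the difference $Z^{\mc C}_t(\pi)-Z^{\mc C}_t(\pi')$ is sub-gamma with
\[
v=\frac{32K}{B}\cdot\frac1q\sum_{i\in\mc C}\dist_i^2(\pi,\pi'),\qquad c=\frac{8h}B .
\]
\end{lemma}

No visitation probability appears in these parameters. A pair with few samples is one that every policy rarely visits, and the two effects cancel.

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:explore}}]
An accurate count satisfies $\bar X/2-2\iota\le X\le3\bar X/2+2\iota$. Applied to the pilot counts of a stage $j\le t$, this gives
\begin{equation}\label{eq:kept}
Bu_j(s)P(s'|z)\ge\nu/2\ \text{ on }\mc K_j,\qquad Bu_j(s)P(s'|z)\le3\nu\ \text{ off }\mc K_j .
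\end{equation}
An accurate count with mean at least $\nu/2$ has relative error at most $\frac1{10K}+\frac1{200K^2}\le\frac1{9K}$. Let $\tilde P_j=P\mathbf 1_{\mc K_j}$. Since $\log\frac{9K+1}{9K-1}\le\frac1{4K}$,
\[
e^{-1/(4K)}\tilde P_j\le\hat P_j\le e^{1/(4K)}\tilde P_j\qquad(j<t).
\]
There are at most $K$ stages before $t$, which proves (i).

Define $\tilde d$ from the $\tilde P_j$ as $\hat d$ is defined from the $\hat P_j$. For $k\le t$, the quantities $\hat d_k^\pi$ and $\tilde d_k^\pi$ agree within a factor $e^{1/4}$, and $\tilde d_k^\pi$ is at most the true probability. The probe for $s$ maximizes $\hat d_k^\pi(s)$ over $k\le t$ and $\pi$, so this maximum is at most $e^{1/4}u_t(s)$. As $e^{1/2}<2$,
\begin{equation}\label{eq:cover}
\max\{\hat d^\pi_k(s),\tilde d^\pi_k(s)\}\le2u_t(s)\qquad\text{for all }k\le t\text{ and all }\pi .
\end{equation}
For live $z$, Eq.~\eqref{eq:kept} gives $Bu_t(s)\ge\nu/2$, so $X_t(z)\ge Bu_t(s)/2>0$. With~\eqref{eq:cover}, this proves (ii). By~\eqref{eq:cover} and~\eqref{eq:kept}, a discarded transition $(s,a,s')$ has mass at most $6\pi_t(a|s)\nu/B$. Summing gives the bound in (iii).

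Now suppose $Bp_i>6\nu$. We show by induction on $j\le t$ that stage $j$ keeps every transition that can occur at time $j$. For $j=-1$, this follows from~\eqref{eq:kept}, because $\rho(s')\ge p_i$ whenever $\rho(s')>0$. If the claim holds before stage $j$, then $\tilde d_k^\pi$ is the true law for all $k\le j$. Let $s$ be a state that can be occupied at time $j$. Its earliest time is at most $j$, so~\eqref{eq:cover} at stage $j$ gives $u_j(s)\ge v_i(s)/2$. Thus $Bu_j(s)P(s'|z)>3\nu$ whenever $P(s'|z)>0$, and the transition is kept. Finally, by (i), $\hat d^\pi_t$ vanishes on states that cannot be occupied at time $t$. The discarded mass is therefore zero.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:noise}}]
Fix a live $z$, and write $X=X_t(z)$ and
\[
\alpha=\gamma^t\big(\hat d^\pi_t(z)-\hat d^{\pi'}_t(z)\big),\qquad f(s')=\hat d^\pi_t(z)V^\pi_{t+1}(s')-\hat d^{\pi'}_t(z)V^{\pi'}_{t+1}(s').
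\]
These are $\mc G_t$-measurable. The $B$ main probes of $z$ have the same hit probability. Given $\mc G_t$, the hits therefore form a uniform subset of size $X$, and their successors are independent draws from $P(\cdot|z)$, independent of that subset. Different pairs $z$ and different teams are conditionally independent.

Each agent owns $b$ of the probes, so $\hat r_t(z)$ is the mean of $X$ draws without replacement from a population with mean $\bar R(z)$. By the second fact above, we may treat these as draws with replacement. The contribution of $z$ is then a sum of independent centered terms. There are $X$ copies of $\alpha(R_I(z)-\bar R(z))/X$, with $I$ uniform on $\mc C$, and $X$ centered copies of $f(s')\mathbf 1\{(z,s')\in\mc K_t\}/X$. By Lemma~\ref{lem:explore}(ii), each term is at most $8h/B$ in absolute value. Their total variance is at most
\[
\underbrace{\frac1{qX}\sum_{i\in\mc C}\alpha^2R_i(z)^2}_{T_1}+\underbrace{\frac1X\sum_{s'}P(s'|z)f(s')^2}_{T_2}.
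\]
We bound both terms by expanding over paths. Let $\mc U$ be a set of paths, each in some $\mc T_k$ with $k=k(\tau)\ge t$. Factor $\pi-\pi'=(\sqrt\pi+\sqrt{\pi'})(\sqrt\pi-\sqrt{\pi'})$. Cauchy--Schwarz and Lemma~\ref{lem:explore}(i) give
\begin{equation}\label{eq:cs}
\Big(\sum_{\tau\in\mc U}w^{(t)}(\tau)\big(\pi(\tau)-\pi'(\tau)\big)\gamma^kR_i(z_k)\Big)^2
\le4\Big(\sum_{\tau\in\mc U}w^{(t)}(\tau)\big(\pi(\tau)+\pi'(\tau)\big)\Big)\sum_{\tau\in\mc U}\Gamma_i(\tau).
\end{equation}

For $T_1$, take $\mc U_z=\{\tau\in\mc T_t:z_t=z\}$. The left side of~\eqref{eq:cs} is $\alpha^2R_i(z)^2$. The first sum on the right is $\hat d^\pi_t(z)+\hat d^{\pi'}_t(z)\le8X/B$. Hence
\[
T_1\le\frac{32}{Bq}\sum_{i\in\mc C}\sum_{\tau\in\mc U_z}\Gamma_i(\tau).
\]

For $T_2$, write $f=\frac1q\sum_{i\in\mc C}f_i$, where $f_i$ is defined with $R_i$ in place of $\bar R$. Let $\mc U_{z,s'}$ consist of the paths in $\bigcup_{t<k<K}\mc T_k$ with $z_t=z$ and $s_{t+1}=s'$. The left side of~\eqref{eq:cs} is $P(s'|z)^2f_i(s')^2$. Each of the at most $K$ values of $k$ contributes $(\hat d^\pi_t(z)+\hat d^{\pi'}_t(z))P(s'|z)$ to the first sum on the right. Using $f^2\le\frac1q\sum_if_i^2$, we obtain
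\[
T_2\le\frac{32K}{Bq}\sum_{i\in\mc C}\sum_{s'}\sum_{\tau\in\mc U_{z,s'}}\Gamma_i(\tau).
\]
The sets $\mc U_z$ and $\mc U_{z,s'}$ are pairwise disjoint. Summing over $z$ gives the stated $v$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:compare}}]
Let $J^K_i$ and $J^K$ be the objectives truncated to $K$ steps, so that $0\le J-J^K\le h\gamma^K\le h/n$. The team average of the $\hat J_i(\pi)$ equals $\sum_{t,z}\gamma^t\hat d^\pi_t(z)\hat r_t(z)$. Telescoping $\sum_s\hat d^\pi_t(s)V^\pi_t(s)$ with the Bellman equation gives
\[
\frac1q\sum_{i\in\mc C}(\hat J_i-J_i^K)(\pi)=\sum_{t=-1}^{K-1}\sum_z\hat d^\pi_t(z)\Big[\gamma^t(\hat r_t-\bar R)(z)+\sum_{s'}(\hat P_t-P)(s'|z)V^\pi_{t+1}(s')\Big].
\]
The $t$-th term equals $Z^{\mc C}_t(\pi)$ minus
\[
\sum_{(z,s')\notin\mc K_t}\hat d^\pi_t(z)P(s'|z)\big[\gamma^t\bar R(z)\mathbf 1\{z\text{ not live}\}+V^\pi_{t+1}(s')\big],
\]
and the last bracket lies in $[0,h]$. Define $Z(\pi)=\frac qN\sum_{\mc C}\sum_t\mathbf 1_{\mc E_t}Z^{\mc C}_t(\pi)$. When all counts are accurate, Lemma~\ref{lem:explore}(iii) gives, for every $\pi$,
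\begin{equation}\label{eq:bias}
0\le Z(\pi)-(\hat J-J^K)(\pi)\le6\chi h(K+1)S^2\nu/B .
\end{equation}
Now apply Lemma~\ref{lem:noise}, summing first over the conditionally independent teams and then over the $K+1\le2K$ stages. For fixed $\pi,\pi'$, the variable $Z(\pi)-Z(\pi')$ is sub-gamma with
\[
v=\frac{64K^2}{Nb}\dist^2(\pi,\pi'),\qquad c=\frac{8h}{Nb}.
\]

To make this uniform, consider the grid of policies whose probabilities are multiples of $1/(An^2)$. It has at most $n^{3SA}$ elements. Apply~\eqref{eq:bern} with $x=3SA\iota$ to every pair of them. The total failure probability is at most $2n^{6SA}e^{-3SA\iota}\le\delta/2$. Note that $b\ge m/(8SAK)$ and $h\le K$. Together with~\eqref{eq:bias}, this proves the theorem for grid policies, with probability at least $1-\delta$.

Every stationary $\pi$ has a grid policy $\pi^\circ$ with $\max_s\|\pi(\cdot|s)-\pi^\circ(\cdot|s)\|_1\le n^{-2}$. Under any sub-stochastic kernels, their path measures on $\mc T_k$ differ in $\ell_1$ by at most $K/n^2\le1/n$. Since $\hat r_t\in[0,1]$, rounding changes each of $\hat J$ and $J^K$ by at most $h/n$. Since $\Hel^2\le\|\cdot\|_1$, it also gives $\dist^2(\pi,\pi^\circ)\le h/n$. By the triangle inequality for $\dist$, rounding adds $O(\varepsilon\sqrt{h/n}+h/n)=O(\varepsilon^2)$ to the bound. Enlarging $C$ absorbs this term.
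\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:pl}}]
For $\tau\in\mc T_k$, the reverse triangle inequality shows that $(\PP_i^\pi(\tau)^{1/2}-\PP_i^{\pi'}(\tau)^{1/2})^2$ is at most the sum of the same expression over the extensions of $\tau$ in $\mc T_{K-1}$. Also $\sum_k\gamma^{2k}R_i(z_k)^2\le G_i^2$. Hence $\dist_i(\pi_\theta,\pi_{\theta'})\le\|\Psi_i(\theta)-\Psi_i(\theta')\|$, where $\Psi_i(\theta)=(G_i(\tau)\PP_i^{\pi_\theta}(\tau)^{1/2})_{\tau\in\mc T_{K-1}}$.

The Jacobian of $\Psi_i$ has squared Frobenius norm $\frac14\E\|g_i\|^2$. Smoothness and $0\le J_i\le h$ imply $\|\nabla J_i\|^2\le2Lh$, so $\E\|g_i\|^2\le\bar\sigma^2$. Therefore
\begin{equation}\label{eq:lip}
\dist(\pi_\theta,\pi_{\theta'})\le\tfrac12\bar\sigma\|\theta-\theta'\| .
\end{equation}

(a) Let $\hat\pi=\pi_{\hat\theta}$, and suppose first that $\gap(\hat\theta)\le\Delta$. As in~\cite{karimi}, follow the flow $\dot\theta=-\nabla J(\theta)$ from $\hat\theta$. It stays in the sublevel set, the gap tends to zero, and $\frac{d}{dt}\sqrt{\gap}\le-\frac12\sqrt\mu\|\dot\theta\|$ while the gap is positive. It thus converges to a minimizer $\theta^*$ with $\|\hat\theta-\theta^*\|^2\le4\gap(\hat\theta)/\mu$. By~\eqref{eq:lip}, $\dist^2(\hat\pi,\pi_{\theta^*})\le\bar\sigma^2\gap(\hat\pi)/\mu$. If instead $\gap(\hat\theta)>\Delta$, then $\dist^2\le2h\le2h\gap(\hat\pi)/\Delta$. In either case, substitute into~\eqref{eq:basic} and use Young's inequality.

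(b) By Theorem~\ref{thm:compare}, Eq.~\eqref{eq:lip}, and smoothness, each forward difference is within $\frac12\varepsilon\bar\sigma+\frac32\sqrt{L\zeta'}$ of the corresponding partial derivative of $J$, at every $\theta$. Since $\varepsilon^2\le\zeta'$ and $4L\le\bar\sigma^2$, the squared gradient error is at most $E=2d\bar\sigma^2\zeta'$. We may assume that $J$ is not constant. Then $\mu\le2L$, because $\|\nabla J\|^2\le2L\gap$. If $\gap(\theta_j)\le\Delta$, smoothness gives
\[
\gap(\theta_{j+1})\le\gap(\theta_j)-\frac{\|\nabla J(\theta_j)\|^2}{2L}+\frac E{2L}\le\Big(1-\frac\mu{2L}\Big)\gap(\theta_j)+\frac E{2L}\le\Delta .
\]
Unrolling this recursion, with $\gap(\theta_0)\le h$, proves the claim.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:lower}}]
(a) Take $\gamma=1/2$, a start state $o$, and two absorbing states, good and bad. The base cost is $1/2$ in the bad state and $0$ elsewhere. Let $\alpha=1/(4\sqrt n)\le\beta\omega$ and $\kappa=40\beta\omega$. Under $P^\pm$, actions $1,2,3$ lead from $o$ to the bad state with probabilities $\frac12\pm\alpha$, $\frac12$, and $1$, and otherwise to the good state. For $|x|\le1/4$, the policy $\pi_x$ plays actions $1$ and $3$ at $o$ with probabilities $\frac14+x$ and $\kappa x^2$, and plays action $1$ in the absorbing states. Let $\Pi=\{\pi_x\}$. Up to an additive constant,
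\[
J^\pm(\pi_x)=(y\pm\alpha W)x+\kappa Ux^2,
\]
where $y=\xi(o,1)-\xi(o,2)$,
\[
W=\tfrac12+\xi(\text{bad},1)-\xi(\text{good},1)\in[0.4,0.6],\qquad U=\tfrac12W+\xi(o,3)-\xi(o,2)\in[0.1,0.4].
\]
With probability at least $\beta$ we have $|y|\le\beta\omega$. For such a shift, the minimizers $x^\pm=-(y\pm\alpha W)/(2\kappa U)$ lie in $[-1/4,1/4]$. Hence, for every $x$,
\[
\gap^+(\pi_x)+\gap^-(\pi_x)\ge\tfrac12\kappa U(x^+-x^-)^2=\frac{\alpha^2W^2}{2\kappa U}\ge\frac{\alpha^2}{5\kappa}.
\]
Each trajectory leaves $o$ once, so the Kullback--Leibler divergence between the two laws of the data is at most $16\alpha^2n=1$. By Pinsker's inequality, their total variation distance is at most $1/\sqrt2$. The two expected gaps therefore sum to at least $(1-1/\sqrt2)\alpha^2/(5\kappa)$, which is a constant multiple of $1/(\beta\omega n)$.

(b) Let $\ell=\lceil\log_2(16N)\rceil$ and $A=h=2\ell$, so that $\gamma^\ell\ge1/2$. There is an absorbing idle state, and a \emph{lock} with states $(j,y)\in\{0,\dots,\ell\}\times\{0,1\}$. A trajectory starts at $(0,0)$ with probability $1/m$, and is idle otherwise. For agent $i$, action $a$ moves $(j-1,y)$ to $(j,y\oplus U_{ij}(a))$, where the $U_{ij}(a)$ are bits. The states $(\ell,y)$ are absorbing. The base cost is $1/2$ at $(\ell,1)$ and $0$ elsewhere. Draw $a^*\in\mc A^\ell$ uniformly. Given $a^*$, draw the agents' bit tables independently and uniformly, subject to $\bigoplus_jU_{ij}(a^*_j)=0$.

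We first show that a good policy must play $a^*$. Let $F_i(\pi)$ be the probability that $\pi$ leads agent $i$ from $(0,0)$ to $(\ell,1)$. Let $Q_\pi$ be the law of the $\ell$ actions that $\pi$ plays in the lock when all bits are independent and uniform. This law does not depend on $a^*$. Along any action sequence other than $a^*$, the bits encountered are independent and uniform. Thus $\E[F_i(\pi)\mid a^*]=\frac12(1-Q_\pi(a^*))$.

The deviation of $\bar F=\frac1N\sum_iF_i$ from this mean is affine in each $\pi(\cdot|s)$, so it is extremal at a deterministic policy. Apply Hoeffding's inequality and a union bound over the $A^{2\ell}$ deterministic choices. For large $N$, with probability at least $1-A^{2\ell}e^{-N/32}\ge7/8$, every $\pi$ with $Q_\pi(a^*)\le1/2$ has $\bar F(\pi)\ge1/8$. Compare such a $\pi$ with the policy in $\bar\Pi$ that plays $a^*$ in the lock and agrees with $\pi$ when idle. That policy never reaches $(\ell,1)$, so
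\[
\gap(\pi)\ge\frac1m\Big(\frac{h\gamma^\ell}{2}\cdot\frac18-h\omega\Big)\ge\frac h{64m}.
\]

It remains to show that the algorithm cannot find $a^*$. Let $\mc B$ be the event that some agent $i$ observes all $\ell$ bits $U_{ij}(a_j^*)$. Any collection of an agent's bits that omits one of these is independent and uniform. Outside $\mc B$, the joint law of $a^*$ and the data is therefore the same as in a reference experiment in which all bits are uniform and independent of each other and of $a^*$.

In the reference experiment, an agent enters the lock more than $\ell$ times with probability at most $1/(\ell+1)!\le2^{-\ell}$. Otherwise it tries at most $A/2$ actions at each level, and these cover $a^*$ with probability at most $2^{-\ell}$. So $\PP(\mc B)\le2N2^{-\ell}\le1/8$. Moreover, $\hat\pi$ is independent of $a^*$ there, so $\PP(Q_{\hat\pi}(a^*)>1/2)\le A^{-\ell}\le1/8$. In the true experiment, it follows that $\gap(\hat\pi)\ge h/(64m)$ with probability at least $5/8$. Averaging over the bit tables gives fixed kernels with this property.
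\end{proof}

\section{Conclusion}
We showed that federated and multi-task RL admits the rate $1/(Nm)$, up to logarithms and instance-dependent constants, for every policy class and almost all rewards. A common kernel requires logarithmically many rounds. Arbitrary kernels require one round and a burn-in, and the burn-in cannot be dispensed with. Two questions remain open: the optimal dependence on $S$, $A$, and $h$, and whether a model-free method can achieve the same guarantee.

\end{document}
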